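# Optimal Rates of State Aggregation for Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The structural parameters of a dynamic discrete choice model are often estimated by merging its states into $n_s$ aggregated states and running nested fixed-point maximum likelihood on the smaller model. Geng, Nassif and Manzanares (2023) merge states with similar Q-values and bound the resulting error. We ask how small the choice of aggregation can make this error, and we determine its order. With $n_a$ actions, clustering by Q-values has worst-case asymptotic error of order exactly $n_s^{-1/n_a}$. The best deterministic rule that uses the same information has order $n_s^{-2/(n_a+1)}$. A randomized rule attains $n_s^{-2/n_a}$, and no aggregation does better, even one chosen with full knowledge of the model. The upper bounds need a curved likelihood and a coverage condition that stationary data satisfy. They need no smoothness in the state. We also show that the sampling error on $N$ observations is $O(N^{-1/2}+n_s/N)$, however rare some aggregated states are.

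## 1 Introduction

In a dynamic discrete choice model (DDM), an agent repeatedly picks one of $n_a$ actions, and a researcher tries to recover the parameters of the agent's reward. The nested fixed-point maximum likelihood estimator (NF-MLE) of Rust (1987) solves a dynamic program at each trial parameter. On a large state space this is affordable only after the states have been aggregated, and aggregation leaves an error that more data cannot remove.

Geng et al. (2023) treat the aggregation as something to design. Their method, SAmQ, estimates the agent's Q-function and clusters the states so that the largest change in Q, the *Q error*, is small. This raises a question: *what is the least error that NF-MLE can have with $n_s$ aggregated states, and does minimizing the Q error attain it?*

Existing results fall into four groups. (i) Geng et al. bound the squared parameter error by a multiple of the Q error. Their finite-sample theorem states a bias term of order $n_s^{-1/n_a}$ and a sampling term of order at least $n_s/\sqrt N$. (ii) Barzegary and Yoganarasimhan (2022) learn partitions on whose cells choices and transitions are constant. Tercan et al. (2026) give first-order bounds on reward error when rewards and transitions are nearly constant on cells. (iii) Bounds for planning under aggregation concern values and policies (Tsitsiklis and Van Roy, 1996; Van Roy, 2006). (iv) Semiparametric estimators avoid aggregation and impose rates on estimated nuisance functions (Adusumilli and Eckardt, 2019; van der Laan et al., 2025). We know of no result that identifies the best rate in $n_s$ for aggregated NF-MLE.

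This paper proves matching upper and lower bounds for each row of Table 1.

**Table 1: Worst-case asymptotic error of NF-MLE with $n_s$ aggregated states**

| Aggregation | Order of the error |
|---|---|
| Clustering by Q-values, as in SAmQ | $n_s^{-1/n_a}$ |
| Best deterministic one, given Q and the state distribution | $n_s^{-2/(n_a+1)}$ |
| Best randomized one, given the same information | $n_s^{-2/n_a}$ |
| Best one, given the whole model | $n_s^{-2/n_a}$ |

There are three contributions. First, we identify a *distortion* that bounds the error in every model considered and equals the worst-case error, up to constants, in an explicit family. Second, we give an aggregation of optimal order, and a single smooth model in which no aggregation can beat that order. Third, we give a finite-sample analysis with no lower bound on cell probabilities. For binary choice, and apart from first-stage error, it improves the guarantee of Geng et al. from $N^{-1/6}$ to $\sqrt{\log N/N}$.

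Several tools come from other areas. Randomized, or soft, aggregation is due to Singh et al. (1995). Mean-preserving interpolation underlies dual quantization (Pagès and Wilbertz, 2010) and the aggregation scheme of Zhang and Gurvich (2020), whose guarantees use smoothness in the state. Lu et al. (2026, Lemma 3.3), working on calibration, express the error of mean-preserving rounding as a total variation. Our Lemma 2 rests on the same identity, and we claim no novelty for that scalar device. Our derandomization follows the purification idea of Dvoretzky et al. (1951). The volume bound in Supplement D is standard in quantization, and the adjoint weight in Supplement E is standard in off-policy evaluation.

## 2 Background

Section 2.1 fixes the model, Section 2.2 recalls NF-MLE, and Section 2.3 defines aggregation.

### 2.1 Dynamic Discrete Choice Models (DDM)

The state space $\mathcal S$ is standard Borel. The actions are $0,\dots,k$, where $k=n_a-1\ge1$. The transition kernel is $P$, the discount factor is $\gamma\in(0,1)$, and the reward is $r(s,a;\theta)$. Write $\operatorname{lse}f=\log\sum_ae^{f(a)}$. The Q-function, value and policy satisfy
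$$Q^\theta(s,a)=r(s,a;\theta)+\gamma\int V^\theta(s')P(ds'|s,a),\qquad V^\theta(s)=\operatorname{lse}Q^\theta(s,\cdot),\qquad \pi^\theta=e^{Q^\theta-V^\theta}.$$
We drop the superscript at the true parameter $\theta^*$. An observation is $(S,A,S')$ with $S\sim\mu$, $A\sim\pi(\cdot|S)$ and $S'\sim P(\cdot|S,A)$.

### 2.2 Nested Fixed-Point Maximum Likelihood Estimation (NF-MLE)

The expected log-likelihood is $L(\theta)=\mathbb E\log\pi^\theta(A|S)$. NF-MLE maximizes its sample version over a set $\Theta$, solving for $Q^\theta$ at each trial value. A dataset $\mathbb D$ consists of $N$ independent observations, and $\hat{\mathbb E}$ denotes the average over it.

### 2.3 State Aggregation

An *aggregation* is a Markov kernel $\Pi(z|s)$ from $\mathcal S$ to a set of at most $n_s$ labels. It is *deterministic* if it is a map, as in Geng et al. Each observation receives labels $Z\sim\Pi(\cdot|S)$ and $Z'\sim\Pi(\cdot|S')$, with all draws independent. Labels of probability zero are discarded. We say that $\Pi$ *refines* a partition if each label is used on only one cell of it.

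Aggregated NF-MLE solves
$$\hat Q^\theta(z,a)=\hat{\mathbb E}\big[r(S,A;\theta)+\gamma\operatorname{lse}\hat Q^\theta(Z',\cdot)\,\big|\,Z=z,A=a\big]\tag{1}$$
on the observed pairs $(z,a)$, and sets $\hat Q^\theta=0$ on the others. With $\hat\pi^\theta$ the softmax of $\hat Q^\theta$, it returns a maximizer $\hat\theta\in\Theta$ of $\hat L(\theta)=\hat{\mathbb E}\log\hat\pi^\theta(A|Z)$. This is Algorithm 1 of Geng et al., run on the labels.

## 3 Asymptotic Error and Distortion

Section 3.1 defines the error to be minimized, and Section 3.2 introduces the quantity that governs it.

### 3.1 Asymptotic Error of State Aggregation

Replacing $\hat{\mathbb E}$ by $\mathbb E$ in (1) gives a $\gamma$-contraction $\tilde{\mathcal T}^\theta$ with fixed point $\tilde Q^\theta$. Define $\tilde V^\theta$, $\tilde\pi^\theta$ and $\tilde L$ accordingly, and let $\tilde\theta^\Pi$ maximize $\tilde L$ over $\Theta$. The *asymptotic error* is
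$$\operatorname{err}(\Pi)=\|\tilde\theta^\Pi-\theta^*\|.$$
Geng et al. work with its square. Their sample operator conditions on the action, while their population formula does not. We use the limit of the sample operator, since that is the estimator being run.

### 3.2 Distortion

Let $\bar V(z)=\mathbb E[V(S)|Z=z]$ and $\bar\pi(a|z)=\mathrm P(A=a|Z=z)$. The operator
$$\mathcal Kf(s)=\sum_z\Pi(z|s)\,\mathbb E[f(S)|Z=z]$$
passes a function to the labels and back.

**Definition 1 (Distortion).** The distortion of $\Pi$ is $D(\Pi)=\epsilon_V+\epsilon_\pi$, where
$$\epsilon_V=\mathbb E\,|V(S)-\mathcal KV(S)|,\qquad \epsilon_\pi=\mathbb E\,\mathrm{KL}\big(\pi(\cdot|S)\,\|\,\bar\pi(\cdot|Z)\big).$$

We will also use
$$\sigma^2:=\mathbb E\big(V(S)-\bar V(Z)\big)^2=\mathbb E\big[V(S)\,(V-\mathcal KV)(S)\big]\le\|V\|_\infty\,\epsilon_V.\tag{2}$$
Since $\bar\pi$ minimizes the expected divergence, Hoeffding's lemma gives, for every function $f$,
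$$\epsilon_\pi\le\tfrac12\,\mathbb E\min_{t\in\mathbb R}\max_a|Q(S,a)-f(Z,a)-t|^2.\tag{3}$$

The function $q(z,a)=\bar V(z)+\log\bar\pi(a|z)$ reproduces the choice probabilities of the labels exactly. The distortion controls how far it is from solving the aggregated Bellman equation.

**Lemma 1.** Let
$$u(z,a)=\frac{\operatorname{Cov}(V(S),\pi(a|S)\mid Z=z)}{\bar\pi(a|z)},\qquad \kappa(z,a)=\mathrm{KL}\big(\mathrm{Law}(S|z,a)\,\|\,\mathrm{Law}(S|z)\big).$$
Then $\mathbb E[Q(S,A)|z,a]=q+u+\kappa$, and
$$e:=\tilde{\mathcal T}^{\theta^*}q-q=u+\kappa+\gamma\,\mathbb E[(\mathcal KV-V)(S')\mid z,a].$$
Moreover $\mathbb E\kappa(Z,A)=\epsilon_\pi$ and $\mathbb E|u(Z,A)|\le\sigma\sqrt{2\epsilon_\pi}$.

A vector of Q-values consists of $k$ log-odds $Q(s,a)-Q(s,0)$ and one level $V(s)$. The Q error treats these coordinates alike. By (3), the distortion is only quadratic in the width of a cell in the log-odds. It is linear in the width in $V$, but $\epsilon_V$ averages over the label before taking the absolute value, so randomization can cancel that term.

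## 4 DDM Estimation with State Aggregation by Balanced Rounding (SABR)

SABR changes only the second step of SAmQ.

- Step 1: Estimate $Q$.
- Step 2: Grid the log-odds and round the value at random.
- Step 3: Run NF-MLE on the labels.

### 4.1 Q Estimation

Any estimate $\check Q$ can be used, such as the one in SAmQ. Put $\check V=\operatorname{lse}\check Q$. Let $H$ be a constant that bounds $|Q|$, $|V|$, $|\check Q|$ and $|\check V|$.

### 4.2 State Aggregation by Balanced Rounding

Take knots $-H=v_0\le\dots\le v_m=H$. A number $x\in[v_{j-1},v_j]$ is rounded to index $j$ with probability $(x-v_{j-1})/(v_j-v_{j-1})$, and to $j-1$ otherwise. Coincident knots are merged. For a random variable $X\in[-H,H]$, put
$$\psi_j(x)=\frac{(x-v_{j-1})_+(v_j-x)_+}{v_j-v_{j-1}},\qquad w_j=\mathbb E\psi_j(X),\qquad w_0=w_{m+1}=0,$$
with $\psi_j=0$ if $v_j=v_{j-1}$. The knots are *balanced* for $X$ if $w_1=\dots=w_m$.

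**Lemma 2.** Let $J$ be the rounded index of $X$.

(a) For distinct knots, $\mathbb E\big|X-\mathbb E[\,\mathbb E[X|J]\mid X]\big|\le\sum_{j=0}^m|w_{j+1}-w_j|$.

(b) Balanced knots exist for every law of $X$, and their common value $w$ is at most $H/(2m^2)$.

For balanced knots the bound in (a) is therefore at most $H/m^2$.

Start from a base partition $\Pi_0$ with $n_0$ cells, which may be trivial. Cut the range $[-2H,2H]^k$ of the estimated log-odds into $m^k$ equal cubes. A *strip* is the set of states in one cell of $\Pi_0$ whose estimated log-odds lie in one cube. Within each strip we round $\check V(s)$ using balanced knots. The label is the pair (strip, index), so there are at most $n_0m^k(m+1)\le2n_0m^{n_a}$ labels.

### 4.3 NF-MLE with State Aggregation

The last step is the estimator of Section 2.3.

> **Algorithm 1: SABR**
>
> **Input:** independent datasets $\mathbb D_1,\mathbb D_2,\mathbb D_3$ of size $N$, the partition $\Pi_0$, and $n_s\ge2n_0$.
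>
> 1. Estimate $\check Q$ from $\mathbb D_1$.
> 2. Set $m=\lfloor(n_s/2n_0)^{1/n_a}\rfloor$ and form the strips.
> 3. In each strip, balance the knots for the empirical law of $\check V(S)$ in $\mathbb D_2$. Use any knots in an empty strip.
> 4. Draw labels for $\mathbb D_3$ and return the aggregated NF-MLE $\hat\theta$.

*Population SABR* is the aggregation built in this way from the true $Q$ and $\mu$.

## 5 Theory

We first determine the asymptotic rates and then treat finite samples. All proofs are in the Supplements.

### 5.1 Asymptotic Analysis

**Assumption 1.** $\Theta\subset\mathbb R^d$ is compact and convex, and contains $\theta^*$. On $\Theta^+=\{\theta:\operatorname{dist}(\theta,\Theta)\le1\}$, the reward and its first two $\theta$-derivatives are bounded by $R$ and are $R$-Lipschitz in $\theta$.

**Assumption 2.** The law of $S'$ is at most $B\mu$, where $\gamma B<1$.

Stationary data satisfy Assumption 2 with $B=1$. Say that $\Pi$ *has curvature* $C_H>0$ if $\nabla^2\tilde L\preceq-C_HI$ on $\Theta$.

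**Assumption 3.** Every aggregation that refines $\Pi_0$ has curvature $C_H$.

Geng et al. assume curvature for all candidate aggregations, which corresponds to $n_0=1$. With a base partition, curvature of the original likelihood is enough.

**Proposition 1.** Under Assumptions 1 and 2, suppose $\nabla^2L\preceq-2C_HI$ on $\Theta$. Then Assumption 3 holds for some $\Pi_0$ whose size is bounded in terms of $n_a,\gamma,\Theta,R,C_H$ alone.

Below, $C$ and $c$ denote positive constants that depend only on $n_a,\gamma,\Theta,R,B,C_H,n_0,H$. They never depend on the state space, on $n_s$ or on $N$.

**Theorem 1.** Under Assumptions 1 and 2, every aggregation with curvature $C_H$ satisfies
$$\operatorname{err}(\Pi)\le C\,D(\Pi).$$

Fix a constant $C_Q$, on which the constants in Theorems 2(a) and 3(b) may also depend. A *Q-clustering* is a deterministic aggregation with
$$\big(\mathbb E\,\|Q(S,\cdot)-\mathbb E[Q(S,\cdot)|Z]\|^2\big)^{1/2}\le C_Q\,n_s^{-1/n_a}.$$
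Comparison with a cubic grid shows that, for a suitable $C_Q$, this class contains every minimizer of the Q error and every minimizer of the K-means objective used by SAmQ.

**Theorem 2.** Let Assumptions 1–3 hold and let $n_s\ge2n_0$.

(a) Every Q-clustering with curvature $C_H$ has error at most $Cn_s^{-1/n_a}$.

(b) A deterministic aggregation built from $Q$ and $\Pi_0$ has error at most $Cn_s^{-2/(n_a+1)}$.

(c) Population SABR has error at most $Cn_s^{-2/n_a}$.

(d) If $\mu$ is atomless and $\mathrm P(S'=S)=0$, some deterministic aggregation, depending on the whole model, has error at most $Cn_s^{-2/n_a}$.

None of these exponents can be improved.

**Theorem 3.** Fix $n_a\ge2$ and $\gamma\in(0,1)$. There is a family $\mathcal M$ of models with $d=1$ that share the same $\mu$ and $Q$ and satisfy Assumptions 1–3 with common constants and $B=n_0=1$, such that the following hold for every $n_s$.

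(a) Every aggregation has $\sup_{\mathcal M}\operatorname{err}(\Pi)\ge c\,D(\Pi)$.

(b) Every Q-clustering has $\sup_{\mathcal M}\operatorname{err}(\Pi)\ge c\,n_s^{-1/n_a}$.

(c) Every deterministic aggregation has $\sup_{\mathcal M}\operatorname{err}(\Pi)\ge c\,n_s^{-2/(n_a+1)}$.

(d) In one fixed member of $\mathcal M$, with smooth rewards and transition densities, every aggregation has $\operatorname{err}(\Pi)\ge c\,n_s^{-2/n_a}$.

A rule that sees only $\mu$ and $Q$ returns the same aggregation throughout $\mathcal M$, so Theorems 2 and 3 give Table 1. In particular, Q-clustering needs of order $n^2$ states to guarantee the accuracy that SABR guarantees with $n$.

Part (d) needs more than a bound on approximation quality, because someone who knows $\theta^*$ could try to make errors of opposite signs cancel. In the model we construct, every aggregation biases the estimate downward.

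### 5.2 Non-Asymptotic Analysis

Let $\epsilon_1=\int\max_a|\check Q(s,a)-Q(s,a)|\,\mu(ds)$ be the first-stage error.

**Theorem 4.** Let Assumptions 1–3 hold and let $N\ge2$. For $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$ and the constants above, such that each of the following holds with probability at least $1-\delta$.

(a) For a fixed aggregation with curvature $C_H$,
$$\|\hat\theta-\theta^*\|\le C_\delta\Big(D(\Pi)+\frac1{\sqrt N}+\frac{n_s}N\Big).$$

(b) For Algorithm 1,
$$\|\hat\theta-\theta^*\|\le C_\delta\Big(n_s^{-2/n_a}+\epsilon_1+\frac1{\sqrt N}+\frac{n_s\log N}N\Big).$$

Both sides of the trade-off in $n_s$ improve on Theorem 2 of Geng et al.

- The exponent of the bias term doubles, and the first-stage error is an average over states in place of a maximum.
- Their sampling term is divided by the smallest probability of a label-action pair, so it is of order at least $n_s/\sqrt N$. Here $n_s$ is divided by $N$.

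Optimizing $n_s$ in (b) gives the order $\epsilon_1+(\log N/N)^{2/(n_a+2)}$. Optimizing their bound gives $N^{-1/(2n_a+2)}$, apart from logarithms and first-stage error.

## 6 Examples

We specialize the theory to the two kinds of application in Geng et al. We report no simulations.

### 6.1 Bus Engine Replacement

Let $n_a=2$, and let action $0$ replace the engine, with a cost and a next-state law that do not depend on $s$. Then $Q(s,0)$ is constant, so the log-odds are a Lipschitz function of $V$. By (2) and (3), $\epsilon_\pi\le C\sigma^2\le C\epsilon_V$. The grid on the log-odds is then unnecessary. Under Assumptions 1–3, balanced rounding of $V$ within the cells of $\Pi_0$ gives error $O(n_s^{-2})$, however many covariates the state contains.

### 6.2 Market Entry

In a general binary entry problem, the value and the log-odds vary separately. To guarantee asymptotic error $\varepsilon$ over such models, Q-clustering needs of order $\varepsilon^{-2}$ states, the best deterministic rule needs $\varepsilon^{-3/2}$, and SABR needs $\varepsilon^{-1}$.

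## 7 Conclusion and Future Work

The optimal worst-case error of NF-MLE with $n_s$ aggregated states is of order $n_s^{-2/n_a}$. Minimizing the Q error attains only the square root of this. A grid on the log-odds, combined with balanced rounding of the value, attains the optimum.

Several limitations suggest further work. (i) The rates in $n_s$ are sharp but the constants are not, and ours can be exponential in $1/(1-\gamma)$. (ii) The base partition is an input, and the one from Proposition 1 depends on the model and may be large. (iii) The first-stage error enters at first order and may dominate. (iv) Theorem 3(b) and (c) use discontinuous transition densities, so the gaps may shrink under smoothness. (v) The lower bounds concern aggregated NF-MLE and say nothing about other estimators.

# Supplements

## A Preliminaries and Proof of Proposition 1

Each $\theta$-derivative of a Bellman equation has the form $x=\text{(bounded term)}+\gamma\cdot\text{(average of }x)$. Hence $Q^\theta,\tilde Q^\theta,\hat Q^\theta$ and $L,\tilde L,\hat L$, together with their first two derivatives, are bounded by $C$ and $C$-Lipschitz on $\Theta^+$. This holds for every aggregation and every sample. All choice probabilities, including $\bar\pi$, are at least $c$. Assumption 2 gives $\mathbb Ef(Z')\le B\,\mathbb Ef(Z)$ for $f\ge0$.

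We use two elementary facts. First, if $\nabla^2f\preceq-c_0I$ on $\Theta$ and $\theta_f$ maximizes $f$ there, then $\nabla f(\theta_f)^\top(\theta_f-\theta^*)\ge0$, and so
$$\|\theta_f-\theta^*\|\le\|\nabla f(\theta^*)\|/c_0.\tag{4}$$
Second, if $\nabla^2f$ is $C$-Lipschitz on $\Theta^+$, second differences with step $h\le1$ give
$$\sup_\Theta\|\nabla^2f\|\le4h^{-2}\sup_{\Theta^+}|f|+Ch.\tag{5}$$

**Proof of Proposition 1.** Fix $\eta>0$. Round $Q^\theta(s,a)$ to a fine grid, for every $a$ and every $\theta$ in a fine finite net of $\Theta^+$. The rounded values define a finite partition $\Pi_0$. On each cell, $Q^\theta(\cdot,a)$ varies by at most $\eta$ for all $a$ and all $\theta\in\Theta^+$.

Let $\Pi$ refine $\Pi_0$. Pick a state $s_z$ in the cell where label $z$ is used, and put $f(z,a)=Q^\theta(s_z,a)$. The Bellman equation gives $|\tilde{\mathcal T}^\theta f-f|\le2\eta$, so $|\tilde Q^\theta-f|\le2\eta/(1-\gamma)$. Hence $|\tilde L-L|\le6\eta/(1-\gamma)$ on $\Theta^+$. Apply (5) to $\tilde L-L$, choosing first $h$ and then $\eta$ so that the right side is at most $C_H$. ∎

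## B Proof of Theorem 1

### B.1 Technical Lemmas for Theorem 1

**Proof of Lemma 1.** Given $S$, the variables $A$ and $Z$ are independent. So $\mathrm{Law}(S|z,a)$ has density $\pi(a|s)/\bar\pi(a|z)$ with respect to $\mathrm{Law}(S|z)$. It follows that
$$\mathbb E[V(S)|z,a]=\bar V+u,\qquad \mathbb E[\log\pi(a|S)|z,a]=\log\bar\pi+\kappa.$$
Adding these proves the first identity, and averaging the second gives $\mathbb E\kappa=\epsilon_\pi$.

Since $\operatorname{lse}q=\bar V$, we have $\tilde{\mathcal T}^{\theta^*}q=\mathbb E[r+\gamma\mathcal KV(S')|z,a]$. Also $\mathbb E[r+\gamma V(S')|z,a]=\mathbb E[Q(S,A)|z,a]$. This gives the formula for $e$.

Finally, $\mathbb E|u|\le\mathbb E\big[|V(S)-\bar V(Z)|\,\|\pi(\cdot|S)-\bar\pi(\cdot|Z)\|_1\big]$. Apply the Cauchy–Schwarz and Pinsker inequalities. ∎

The residual $e$ is small on average, but it need not be small at every label. The next lemma lets us propagate average errors through the nonlinear Bellman equation. For a function $\Delta(z,a)$, write
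$$\bar\Delta(z)=\sum_a\bar\pi(a|z)\Delta(z,a),\quad \Delta_V(z)=\log\sum_a\bar\pi(a|z)e^{\Delta(z,a)},\quad U_\Delta(z)=\log\sum_a\bar\pi(a|z)e^{|\Delta(z,a)|}.$$
Then $\operatorname{lse}(q+\Delta)=\bar V+\Delta_V$, and Jensen's inequality gives $-U_\Delta\le\bar\Delta\le\Delta_V\le U_\Delta$.

**Lemma 3.** Let $p\in\{1,2\}$, $\Phi(x)=(e^x-1)^p$ and $F(z)=\sum_a\bar\pi(a|z)\Phi(|\Delta(z,a)|)$. Suppose that $|\Delta(z,a)|\le b+\gamma\int U_\Delta\,d\nu$ at some pair $(z,a)$, where $0\le b\le C$ and $\nu$ is a probability measure on labels. Then
$$\Phi(|\Delta(z,a)|)\le Cb^p+\gamma\int F\,d\nu.$$

*Proof.* The function $\Phi$ is convex and increasing on $[0,\infty)$. Thus the left side is at most $(1-\gamma)\Phi(b/(1-\gamma))+\gamma\int\Phi(U_\Delta)\,d\nu$. The first term is at most $Cb^p$. Also $\Phi(U_\Delta)=\big(\sum_a\bar\pi\,(e^{|\Delta|}-1)\big)^p\le F$. ∎

### B.2 Proof

Lemma 1, (2) and Assumption 2 give $\mathbb E|e(Z,A)|\le CD$. Let $\Delta=\tilde Q^{\theta^*}-q$. Then
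$$\Delta(z,a)=e(z,a)+\gamma\,\mathbb E[\Delta_V(Z')|z,a].$$
Apply Lemma 3 with $p=1$ and average over $(Z,A)$. This gives $\mathbb EF(Z)\le CD+\gamma B\,\mathbb EF(Z)$. Since $\gamma B<1$, we get $\mathbb E|\Delta(Z,A)|\le\mathbb EF(Z)\le CD$. Next,
$$\nabla\tilde L(\theta^*)=\mathbb E\sum_a\big(\bar\pi-\tilde\pi^{\theta^*}\big)(a|Z)\,\nabla\tilde Q^{\theta^*}(Z,a).$$
The two policies are the softmaxes of $q$ and $q+\Delta$. As $\bar\pi\ge c$,
$$\|\nabla\tilde L(\theta^*)\|\le C\,\mathbb E\max_a|\Delta(Z,a)|\le CD.\tag{6}$$
Inequality (4) completes the proof. ∎

## C Proof of Theorem 2

### C.1 Proof of Lemma 2

(a) Integrating over the two intervals next to $v_j$ gives
$$\mathbb E\big[(X-v_j)\mathbf 1\{J=j\}\big]=w_{j+1}-w_j.$$
Hence $\mathbb E|\mathbb E[X|J]-v_J|=\sum_j|w_{j+1}-w_j|$. Since $\mathbb E[v_J|X]=X$, conditional Jensen proves (a).

(b) The gaps $h_j=v_j-v_{j-1}$ range over a simplex. Each $w_j$ is continuous on it, nonnegative, and zero when $h_j=0$. So every point of the simplex lies in one of the closed sets $\{w_j=\max_iw_i\}$ for some $j$ with $h_j>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, these $m$ sets have a common point, at which the knots are balanced.

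Let $p_j=\mathrm P(v_{j-1}<X<v_j)$. As $\psi_j\le h_j/4$, we have $w\le h_jp_j/4$. Therefore $2m\sqrt w\le\sum_j\sqrt{h_jp_j}\le\sqrt{2H}$. ∎

### C.2 Proof

(a) For a deterministic aggregation, $\epsilon_V=\mathbb E|V(S)-\bar V(Z)|\le\sigma$. Since $\operatorname{lse}$ is 1-Lipschitz, $\sigma\le C_Qn_s^{-1/n_a}$. By (3), $\epsilon_\pi\le\frac12C_Q^2n_s^{-2/n_a}$. Apply Theorem 1.

(b) Form the strips from the true $Q$. By (3), every aggregation that refines them has $\epsilon_\pi\le2H^2/m^2$. Cut each strip along $m^2$ equal intervals of $V$, so that $\epsilon_V\le2H/m^2$. This uses $n_0m^{n_a+1}$ labels. Take the largest admissible $m$ and apply Theorem 1.

(c) Lemma 2, applied in each strip, gives $\epsilon_V\le H/m^2$. Hence $D\le(2H^2+H)/m^2\le Cn_s^{-2/n_a}$, and Theorem 1 applies.

(d) Let $\Pi$ be population SABR. Take nested finite partitions $\mathcal P_j$ of $\mathcal S$ that together separate points. Attach an independent uniform variable to each cell of $\mathcal P_j$. Let $\Pi_j(s)$ be the quantile of $\Pi(\cdot|s)$ at the variable attached to the cell of $s$. Each realization of $\Pi_j$ is deterministic and refines $\Pi_0$.

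For bounded $f$, let $Y_j=\mathbb E[f(S,A)\mathbf 1\{\Pi_j(S)=z,\Pi_j(S')=z'\}]$, with the uniform variables held fixed. In two independent observations, the four states are almost surely distinct. They therefore lie in four different cells of $\mathcal P_j$ with probability tending to one. So the mean of $Y_j$ tends to $y=\mathbb E[f(S,A)\mathbf 1\{Z=z,Z'=z'\}]$, and its second moment tends to $y^2$. Hence $Y_j\to y$ in probability.

The vector $\nabla\tilde L(\theta^*)$ is a continuous function of finitely many such numbers, with $f$ an action indicator times $1$, $r$ or a partial derivative of $r$ at $\theta^*$. Thus its value for $\Pi_j$ converges in probability to its value for $\Pi$. By (6), some realization has $\|\nabla\tilde L(\theta^*)\|\le Cn_s^{-2/n_a}$. Apply (4). ∎

## D Proof of Theorem 3

### D.1 The Models

Let $\mu$ be uniform on $\mathcal S=[-1,1]^{1+k}$, and write $s=(x,y_1,\dots,y_k)$. For a constant $\tau\in(0,1]$ chosen later, set
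$$\pi(a|s)=\frac{2+y_a}{18k}\quad(a\ge1),\qquad V(s)=\tau x,\qquad Q=V+\log\pi.$$
Let $\iota(a)=\mathbf 1\{a\ne0\}$. Then $\pi(0|s)\ge5/6$ and $\mathbb E\iota(A)=1/9$.

The family $\mathcal M$ has one model for each measurable $g$ with $|g|\le1/2$ and $\int g\,d\mu=0$:
$$P(ds'|s,a)=\big(1+(\iota(a)-\tfrac19)g(s')\big)\mu(ds'),$$
$$r(s,a;\theta)=Q(s,a)-\gamma\int V(s')P(ds'|s,a)+\theta\iota(a).$$
Take $\Theta=[-1,1]$ and $\theta^*=0$. Every model has true Q-function $Q$, and $S'\sim\mu$. So Assumptions 1 and 2 hold with $B=1$. Until $\tau$ is chosen, constants depend only on $n_a$ and $\gamma$.

### D.2 Technical Lemmas for Theorem 3

Fix any aggregation, and put
$$F_\alpha(z)=\log\sum_a\bar\pi(a|z)\,e^{u(z,a)+\kappa(z,a)+\alpha\iota(a)},\qquad p_\alpha=\partial_\alpha F_\alpha\in(0,1),$$
$$t(\alpha)=\alpha+\gamma\mathbb E\big[g(S)(V-\mathcal KV)(S)\big]-\gamma\mathbb E\big[g(S)F_\alpha(Z)\big],\qquad \ell(\alpha)=\frac\alpha9-\mathbb EF_\alpha(Z).$$
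Then $1/2\le t'\le3/2$. Also $|u|\le2$ and $0\le\kappa\le\log3$, so $|t(0)|\le C$. Thus $0$ and $t^{-1}(\Theta)$ lie in an interval $[-C,C]$. On that interval $c\le p_\alpha(1-p_\alpha)\le1/4$, and hence $c\le-\ell''\le1/4$.

**Lemma 4.** $\tilde L(t(\alpha))=\ell(\alpha)+\mathrm{const}$, and $\tilde L''\le-c$ on $\Theta$. In particular, Assumption 3 holds with $n_0=1$.

*Proof.* By Lemma 1 and the form of $P$,
$$\tilde Q^\theta=q+u+\kappa+\alpha\iota+\mathrm{const},\qquad \alpha=\theta+\gamma\mathbb E\big[g(S)\big(\tilde V^\theta(Z)-V(S)\big)\big],$$
where the constant does not depend on $(z,a)$. Hence $\tilde V^\theta=\bar V+F_\alpha+\mathrm{const}$. Substituting this and using $\mathbb Eg=0$ gives $\theta=t(\alpha)$. The first claim follows from $\tilde L=\mathbb E[\tilde Q^\theta(Z,A)-\tilde V^\theta(Z)]$.

Since $Z$ and $Z'$ have the same law, the Bellman equation also gives $\tilde L=\mathbb Er-(1-\gamma)\mathbb E\tilde V^\theta(Z)$. Differentiating the Bellman equation twice,
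$$\partial_\theta^2\tilde V^\theta(z)=\frac{p_\alpha(z)(1-p_\alpha(z))}{t'(\alpha)^2}+\gamma\sum_a\tilde\pi^\theta(a|z)\,\mathbb E[\partial^2_\theta\tilde V^\theta(Z')|z,a].$$
Thus $\min_z\partial_\theta^2\tilde V^\theta(z)\ge c/(1-\gamma)$. As $r$ is affine in $\theta$, the second claim follows. ∎

**Lemma 5.** $\ell'(0)\le-c_1\epsilon_\pi+C\sigma\sqrt{\epsilon_\pi}$ for a constant $c_1>0$.

*Proof.* Let
$$I(z)=\sum_a\bar\pi(a|z)\kappa(z,a)=\mathbb E\big[\mathrm{KL}(\pi(\cdot|S)\,\|\,\bar\pi(\cdot|z))\mid z\big],\qquad \omega(z)=\operatorname{Var}(\pi(0|S)\mid z).$$
Bounding KL by $\chi^2$ gives $\kappa(z,0)\le\omega/\bar\pi(0|z)^2\le\frac{36}{25}\omega$.

Merging the nonzero actions can only lower the divergence in $I$. The binary divergence has second derivative at least $6$ in its first argument on $(0,1/6]$. So $I\ge3\omega$, and therefore $\kappa(z,0)\le I(z)/2$.

By Jensen's inequality, $\sum_a\bar\pi e^\kappa\ge e^I$. Since softmax is Lipschitz,
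$$1-p_0(z)\le\bar\pi(0|z)\,e^{-I(z)/2}+C\max_a|u(z,a)|.$$
Now $\ell'(0)=\mathbb E[1-p_0(Z)-\bar\pi(0|Z)]$. Use $0\le I\le\log3$, $\mathbb EI(Z)=\epsilon_\pi$, $\bar\pi\ge c$, and the bound on $u$ in Lemma 1. ∎

### D.3 Proof

Take $g=-\rho(x+h)$, where $0<\rho\le1/6$, $|h|\le2$, $\mathbb Eh(S)=0$ and
$$\beta:=\mathbb E[h(S)(V-\mathcal KV)(S)]\ge0.$$
By (2), $\mathbb E[x\,(V-\mathcal KV)(S)]=\sigma^2/\tau$. By Lemma 1, $\mathbb E|F_0(Z)|\le C(\epsilon_\pi+\sigma\sqrt{\epsilon_\pi})$. Hence
$$t(0)\le-\gamma\rho\,(\sigma^2/\tau+\beta)+C\rho\,(\epsilon_\pi+\sigma\sqrt{\epsilon_\pi}).$$

Let $\alpha_0=t^{-1}(0)$. The mean value theorem, applied to $\ell'$ and to $t$, gives $\ell'(\alpha_0)=\ell'(0)+\zeta\,t(0)$ with $c\le\zeta\le1/2$. With Lemma 5,
$$\ell'(\alpha_0)\le-(c_1-C\rho)\epsilon_\pi+C\sigma\sqrt{\epsilon_\pi}-c\gamma\rho\,(\sigma^2/\tau+\beta).$$
Fix $\rho$ so that $C\rho\le c_1/4$. Use $C\sigma\sqrt{\epsilon_\pi}\le c_1\epsilon_\pi/4+C^2\sigma^2/c_1$, and then fix $\tau$ so that $c\gamma\rho/\tau\ge1+C^2/c_1$. Neither choice depends on $\Pi$ or $h$. Since $\tilde L'(0)=\ell'(\alpha_0)/t'(\alpha_0)$, we obtain
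$$\tilde L'(0)\le-c\,(\epsilon_\pi+\sigma^2+\beta).$$
By concavity, $\tilde\theta^\Pi\le0$, and either $\tilde\theta^\Pi=-1$ or $\tilde L'(\tilde\theta^\Pi)=0$. Both $|\tilde L''|$ and $\epsilon_\pi+\sigma^2+\beta$ are at most $C$. In either case,
$$\operatorname{err}(\Pi)\ge c\,(\epsilon_\pi+\sigma^2+\beta).\tag{7}$$

Next we count volume. Pinsker's inequality gives $\mathbb E\|y-\mathbb E[y|Z]\|_\infty^2\le C\epsilon_\pi$. Consider the box centered at $\mathbb E[S|Z]$ with half-width $4\,\mathbb E|V(S)-\bar V(Z)|/\tau$ in $x$ and $C\sqrt{\epsilon_\pi}$ in each $y_a$. By Markov's inequality, $S$ lies in this box with probability at least $1/2$. There are at most $n_s$ such boxes and $\mu$ is uniform, so
$$n_s\;\mathbb E|V(S)-\bar V(Z)|\;\epsilon_\pi^{k/2}\ge c.\tag{8}$$

(a) Take $h=\operatorname{sgn}(V-\mathcal KV)$ minus its mean. Since $V-\mathcal KV$ has mean zero, $\beta=\epsilon_V$. Apply (7).

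(b) For a deterministic aggregation, (8) reads $n_s\epsilon_V\epsilon_\pi^{k/2}\ge c$. A Q-clustering has $\epsilon_\pi\le Cn_s^{-2/n_a}$ by (3). Hence $\epsilon_V\ge cn_s^{-1+k/n_a}=cn_s^{-1/n_a}$. Apply (a).

(c) The same form of (8) gives $n_sD^{(n_a+1)/2}\ge c$. Apply (a).

(d) Take $h=0$. This smooth model does not depend on $\Pi$. By (8), $n_s(\sigma^2+\epsilon_\pi)^{n_a/2}\ge c$. Apply (7). ∎

## E Proof of Theorem 4

Here $\mathbb E$ integrates over a fresh labeled observation, holding sample-dependent functions fixed, and $\mathbb E_{\mathbb D}$ integrates over the labeled sample. For a function of $(z,a)$, write $\|f\|^2=\mathbb Ef(Z,A)^2$ and $M_f(z)=\max_a|f(z,a)|$. Both $\mathbb EM_f(Z)^2$ and $\mathbb EM_f(Z')^2$ are at most $C\|f\|^2$.

### E.1 Technical Lemmas for Theorem 4

**Lemma 6.** Let $W$ be a fixed function of a labeled observation, with $|W|\le C$.

(a) For $Y\in\{Z,Z'\}$ there is a random $\chi\ge0$ with $\mathbb E_{\mathbb D}\chi^2\le Cn_s/N$ such that, for all $f$ simultaneously,
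$$|(\hat{\mathbb E}-\mathbb E)[Wf(Y)]|\le\chi\,(\mathbb Ef(Y)^2)^{1/2}.$$

(b) The cell means $\hat W(z,a)=\hat{\mathbb E}[W|z,a]$ satisfy
$$\mathbb E_{\mathbb D}\hat{\mathbb E}\hat W^2\le\mathbb E\big(\mathbb E[W|Z,A]\big)^2+Cn_s/N.$$

*Proof.* For (a), use Cauchy–Schwarz with $\chi^2=\sum_z\big((\hat{\mathbb E}-\mathbb E)[W\mathbf 1\{Y=z\}]\big)^2/\mathrm P(Y=z)$. Each summand has mean at most $C/N$. For (b), condition on the cell counts. A cell with $n\ge1$ observations has weight $n/N$, and its sample mean has variance at most $C/n$. ∎

We use (a) for a bounded number of functions $W$, including the action indicators, and let $\chi$ be the sum of the resulting variables.

**Lemma 7.** Let $\Delta$ and $b\ge0$ be bounded by $C$, and possibly sample-dependent. If $|\Delta|\le b+\gamma\hat{\mathbb E}[U_\Delta(Z')|z,a]$ on all observed pairs, then $\|\Delta\|^2\le C(\hat{\mathbb E}b^2+\chi^2)$.

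*Proof.* Lemma 3 with $p=2$ gives $\hat{\mathbb E}\Phi(|\Delta|)\le C\hat{\mathbb E}b^2+\gamma\hat{\mathbb E}F(Z')$. Let $x=\mathbb EF(Z)\ge\|\Delta\|^2$. The bounded variables $\Phi(|\Delta(Z,A)|)$ and $F(Z')$ have second moments at most $Cx$. By Lemma 6(a),
$$x\le C\hat{\mathbb E}b^2+\gamma Bx+C\chi\sqrt x.$$
Solve for $x$. ∎

### E.2 Proof of Part (a)

**Curvature of the sample likelihood.** Fix $\theta\in\Theta^+$. Let $\Delta=\hat Q^\theta-\tilde Q^\theta$ and $W=r+\gamma\tilde V^\theta(Z')-\tilde Q^\theta(Z,A)$, so that $\mathbb E[W|Z,A]=0$. On observed pairs, for $t\ge0$,
$$(|\Delta|-\gamma t)_+\le|\hat W|+\gamma\,\hat{\mathbb E}\big[(M_\Delta(Z')-t)_+\mid z,a\big].$$
Let $x(t)=\mathbb E(M_\Delta(Z)-t)_+$. Averaging, and using Lemma 6(a) and $\bar\pi\ge c$, gives
$$x(\gamma t)\le C\big(\hat{\mathbb E}|\hat W|+\chi+x(t)\big).$$
As $x(t)=0$ for $t\ge C$, iteration yields, for every $j\ge1$,
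$$\mathbb EM_\Delta(Z)\le C\gamma^j+C^j(\hat{\mathbb E}|\hat W|+\chi).$$
Also $|\hat L(\theta)-\tilde L(\theta)|\le C(\mathbb EM_\Delta(Z)+\chi)$. By Lemma 6, this tends to zero in probability as $n_s/N\to0$, at a rate that depends only on the constants.

A finite net and the Lipschitz bounds make the convergence uniform on $\Theta^+$. By (5), there is $c_\delta>0$ such that, if $n_s\le c_\delta N$, then $\nabla^2\hat L\preceq-\frac12C_HI$ on $\Theta$ with probability at least $1-\delta/2$. If $n_s>c_\delta N$, the theorem is trivial because $\Theta$ is bounded.

Put $\varrho=D+n_s/N$. By (4) and Markov's inequality, it remains to show, for each partial derivative $\partial$, that
$$\mathbb E_{\mathbb D}|\partial\hat L(\theta^*)|\le C(\varrho+N^{-1/2}).\tag{9}$$

**Mean-square bounds.** From now on everything is evaluated at $\theta^*$. Let $\Delta=\hat Q-q$ and $\xi=r+\gamma\bar V(Z')-q(Z,A)$. Then $\mathbb E[\xi|Z,A]=e$, and $\|e\|^2\le C\,\mathbb E|e|\le CD$. On observed pairs,
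$$\Delta=\hat\xi+\gamma\,\hat{\mathbb E}[\Delta_V(Z')|z,a].\tag{10}$$
Lemmas 6 and 7 give $\mathbb E_{\mathbb D}\|\Delta\|^2\le C\varrho$.

Let $\hat G=\partial\hat Q$. Let $G$ be the bounded solution of $G=\mathbb E[\partial r+\gamma\bar G(Z')|z,a]$, where $\bar G=\sum_a\bar\pi G$. Put $\Gamma=\hat G-G$ and $\xi_1=\partial r+\gamma\bar G(Z')-G(Z,A)$, so that $\mathbb E[\xi_1|Z,A]=0$. Differentiating (1) gives, on observed pairs,
$$\Gamma=\hat\xi_1+\gamma\,\hat{\mathbb E}\Big[\sum_{a'}(\hat\pi-\bar\pi)(a'|Z')\,\hat G(Z',a')+\bar\Gamma(Z')\,\Big|\,z,a\Big].$$
Apply Lemma 7 to $\Gamma$ with $b=|\hat\xi_1|+C\hat{\mathbb E}[M_\Delta(Z')|z,a]$. By Lemma 6(a), $\hat{\mathbb E}M_\Delta(Z')^2\le C(\|\Delta\|^2+\chi^2)$. Hence $\mathbb E_{\mathbb D}\|\Gamma\|^2\le C\varrho$.

**The score.** Write $X\approx Y$ if $\mathbb E_{\mathbb D}|X-Y|\le C(\varrho+N^{-1/2})$. Any product of two factors from $\chi,\|\Delta\|,\|\Gamma\|$ is $\approx0$. With $W_a=\mathbf 1\{A=a\}-\bar\pi(a|Z)$,
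$$\partial\hat L=\hat{\mathbb E}\sum_aW_aG(Z,a)+\hat{\mathbb E}\sum_aW_a\Gamma(Z,a)-\hat{\mathbb E}\sum_a(\hat\pi-\bar\pi)(a|Z)\,\hat G(Z,a).$$
The first term is an average of bounded, centered, independent variables. The second is at most $C\chi\|\Gamma\|$ in absolute value, because $\mathbb E[W_a|Z]=0$. Both are $\approx0$.

In the third term, replace $\hat{\mathbb E}$ by $\mathbb E$, replace $\hat G$ by $G$, and linearize the softmax. The three errors are at most $C\chi\|\Delta\|$, $C\|\Gamma\|\|\Delta\|$ and $C\|\Delta\|^2$. Thus
$$-\partial\hat L\approx\mathbb E\big[(G(Z,A)-\bar G(Z))\,\Delta(Z,A)\big].$$

The operator $Of=\gamma\mathbb E[\bar f(Z')|Z,A]$ has norm at most $\gamma B<1$ on $L^1$. So $\lambda=(\mathrm{Id}-O^*)^{-1}(G-\bar G)$ is a nonrandom function of $(z,a)$ bounded by $C$. The last expectation equals $\mathbb E[\lambda(Z,A)\,(\Delta(Z,A)-\gamma\bar\Delta(Z'))]$. Using $|\Delta_V-\bar\Delta|\le CM_\Delta^2$, then Lemma 6(a), then (10),
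$$-\partial\hat L\approx\mathbb E\big[\lambda\,(\Delta-\gamma\Delta_V(Z'))\big]\approx\hat{\mathbb E}\big[\lambda\,(\Delta-\gamma\Delta_V(Z'))\big]=\hat{\mathbb E}[\lambda\xi]\approx\mathbb E[\lambda e]\approx0.$$
This proves (9). ∎

### E.3 Proof of Part (b)

We may assume $n_s\le N$. Condition on $\mathbb D_1$, which fixes the strips. Let $\hat\mu$ be the empirical law of $S$ in $\mathbb D_2$.

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathsf S$, they imply that with probability at least $1-\delta/2$, every set $E$ in the class satisfies
$$|\mu(E)-\hat\mu(E)|\le C\big(\sqrt{\hat\mu(E)\Lambda}+\Lambda\big),\qquad \Lambda=\frac{\log(16\,\mathsf S(2N)/\delta)}N.$$
Apply this to the sets $\{s\in T:\check V(s)\in I\}$, with $T$ a strip and $I$ an interval. Here $\mathsf S(2N)\le n_s(2N+1)^2$, so $\Lambda\le C_\delta\log N/N$.

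For the knots chosen in strip $T$, let $w_{T,j}=\int_T\psi_j(\check V)\,d\mu$. By Lemma 2(b), the empirical counterparts have a common value $\hat w_T\le\hat\mu(T)H/(2m^2)$. The function $\psi_j$ is at most $h_j/4$, and its superlevel sets are intervals. Integrating the deviation inequality over levels and using Cauchy–Schwarz gives
$$|w_{T,j}-\hat w_T|\le C\big(\sqrt{h_j\hat w_T\Lambda}+h_j\Lambda\big).$$
Since $\sum_jh_j=2H$,
$$\sum_j|w_{T,j}-\hat w_T|\le C\big(\sqrt{m\hat w_T\Lambda}+\Lambda\big)\le C(\hat w_T+m\Lambda).$$
Apply Lemma 2(a) in each strip and sum over the at most $n_0m^k$ strips:
$$\mathbb E|(\check V-\mathcal K\check V)(S)|\le\sum_T\Big(2\hat w_T+2\sum_j|w_{T,j}-\hat w_T|\Big)\le C(m^{-2}+n_s\Lambda).$$

The operator $\mathcal K$ has norm at most one on $L^1(\mu)$, so $\epsilon_V$ exceeds the left side by at most $2\epsilon_1$. By (3) and boundedness, $\epsilon_\pi\le C(m^{-2}+\epsilon_1)$. Hence the aggregation built by Algorithm 1 has
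$$D\le C_\delta\big(n_s^{-2/n_a}+\epsilon_1+n_s\log N/N\big).$$
It refines $\Pi_0$ and is independent of $\mathbb D_3$. Part (a), applied at level $\delta/2$, completes the proof. ∎
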